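# Optimal Differentially Private Quantiles for Every Error Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the private release of $m$ quantiles when each quantile has its own bound on the rank error. For every such error profile we determine the necessary privacy budget up to absolute constant factors, under both pure and zero-concentrated differential privacy. The answer is the cost of the single most accurate quantile plus the cost of the best recursion tree, in which budgets and errors add up along root-to-leaf paths as in the algorithm of Kaplan, Schnapp and Stemmer. Our lower bound extracts such a tree from the existence of any accurate private algorithm.

It follows that no single release of the median, quartiles, octiles and so on is optimal at all resolutions. On a sufficiently large domain of size $\mathrm{poly}(m)$, the unavoidable loss is a factor of $\Theta(\log\log m)$ under pure privacy and $\Theta(\sqrt{\log\log m})$ under concentrated privacy.

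## 1 Introduction

The entries of a published table of quantiles are seldom equally important. A statistical agency may need a very accurate median, good deciles, and only rough percentiles.

The AQ algorithm of Kaplan, Schnapp and Stemmer [KSS21] suggests how to meet such demands. It estimates one quantile, splits the data there, and recurses on both sides. Privacy losses then accumulate only along a path of the recursion tree, and so do errors. AQ uses a balanced tree with the same budget at every node, but any tree and any budgets could be used. We ask whether an algorithm of a different kind can beat this accounting for some set of demands.

**Definition 1.1 (Quantiles with an Error Profile).** A dataset is a set $X\subseteq[\psi]=\{1,\dots,\psi\}$, where $\psi\ge2$, and $\mathrm{rank}_X(v)=|\{x\in X:x\le v\}|$. A *request* consists of a size $n\le\psi$, integer ranks $0\le r_1\le\dots\le r_m\le n$, and a *profile* $\alpha=(\alpha_1,\dots,\alpha_m)$ of positive integer tolerances. An algorithm *serves* the request if, for every $X$ of size $n$, its output $v\in\{0,\dots,\psi\}^m$ satisfies
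$$\Pr\big[\,|\mathrm{rank}_X(v_j)-r_j|\le\alpha_j\text{ for all }j\,\big]\ge 2/3 .$$

The request is public, and privacy is required on all datasets. Real-valued data with a known bound on the ratio of domain length to minimum gap, the parameter $\psi$ of [KSS21], reduce to this setting by bucketing.

### 1.1 Our Contributions

We treat both privacy notions at once. For $p=1$, "$b$-private" means $b$-differentially private ($b$-DP). For $p=2$, it means $b$-zero-concentrated differentially private ($b$-zCDP). We write $\alpha_*=\min_j\alpha_j$. In a rooted tree, $u\preceq j$ means that $u$ is $j$ or an ancestor of $j$.

**Definition 1.2 (Tree Cost).** A *recursion tree* for $\alpha\in\mathbb R_{>0}^m$ is a binary search tree on $[m]$ with a scale $\sigma_u>0$ at every node, such that $\sum_{u\preceq j}\sigma_u\le\alpha_j$ for all $j$. Its cost is $\max_j\sum_{u\preceq j}\sigma_u^{-p}$. The smallest cost is denoted $T(\alpha)$.

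Call a request *$K$-separated* if $r_j-r_{j-1}\ge K(\alpha_j+\alpha_{j-1})$ for $j=1,\dots,m+1$, where $r_0=0$, $r_{m+1}=n$ and $\alpha_0=\alpha_{m+1}=0$.

**Theorem 1.3.** There are absolute constants $C,K$ with the following property. Let $p\in\{1,2\}$ and $0<b\le1$, fix a request, and put
$$\Phi=T(\alpha)+\frac{\log\psi}{\alpha_*^{\,p}} .$$

(a) If $b\ge C\Phi$, then some $b$-private algorithm serves the request.

(b) If the request is $K$-separated, $\psi\ge n^2$, and some $b$-private algorithm serves it, then $b\ge\Phi/C$.

Separation only excludes redundant demands. Every request is equivalent to a separated one, up to a constant factor in the tolerances (Section 4.4).

In Section 5 we evaluate $T$ on the tree that AQ itself uses. Let $m=2^h-1$. Give the median tolerance $A_1$, the other two quartiles tolerance $A_2\ge A_1$, and so on. Then
$$T(\alpha)=\Theta\Big(\sum_{\ell\le h}(\ell/A_\ell)^p\Big).$$
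Under $\varepsilon$-DP, the first $\ell$ levels on their own have optimal error $\Theta((\log\psi+\ell^2)/\varepsilon)$. One release can achieve $O((\log\psi+\ell^2\log\ell)/\varepsilon)$ at all levels together, and the factor $\log\ell$ cannot in general be replaced by $o(\log\ell)$.

Our constants are large and unoptimized, and we do not treat $(\varepsilon,\delta)$-DP.

#### 1.1.1 A Technical Overview

An accurate private algorithm yields a noise vector $Z$ that usually satisfies $|Z_j|\le\alpha_j$, and whose law hardly changes when 1 is added to a suffix of its coordinates. We attack $Z$ with tests that try to locate the start of the suffix. The best guarantee of these tests on an interval $J$ defines a function $V(J,a)$. Informally, it is the budget that $J$ provably needs once error $a$ has been incurred.

Two intervals whose noise is small reveal whether the suffix starts between them. Hence nine disjoint intervals, each almost as hard as their parent interval, can be combined into a test that is too good for the parent. So eight cuts make every piece easier in one of two ways: it can absorb more error, or it needs less budget. We double the noise scale in the first case, halve it in the second, and recurse. The cuts form a cheap recursion tree.

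For the upper bound, we run the AQ recursion with geometric budgets to get a grid, paying for $\log\psi$ only once. We then choose grid points using noise built on the optimal tree.

### 1.2 Related Work

Practical algorithms for many quantiles were developed in [GJK21, KSS21]. AQ has maximum error $O(\log^2m\,(\log\psi+\log m)/\varepsilon)$, and saves a factor $\log m$ for uniform quantiles. (The October 2021 version states both bounds with one $\log m$ fewer, because the per-level budget is not substituted into the single-quantile bound. We quote them as in [IBK+25].) Imola et al. [IBK+25] use continual counting to obtain $O((\log\psi+\log^2m)/\varepsilon)$ under a gap assumption. The private partitions of [DNRR15] give $O((\log\psi+\log^2n)/\varepsilon)$ for all thresholds. The dependence on $\psi$ in part (b) is the known single-quantile bound; see [HLY21] for zCDP.

The closest works are those of Bairaktari, Dahl and Larsen [BDL26] and Harrison and Leeman [HL26]. They prove that the binary tree mechanism [DNPR10, CSS11] has optimal maximum error for prefix sums, namely $\Theta(\log^2m)$ under pure DP and $\Theta(\log^{3/2}m)$ under approximate DP with fixed parameters. This corresponds to a constant profile.

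We take two ideas from them: the midrange and range as probe and potential, and the comparison of two intervals to detect a change between them. Their randomized decoders in turn build on [GKK+23]. Their arguments run on a fixed complete tree. Applied to subsets of the queries, their bounds give only the left side of (5) below, which can miss $T(\alpha)$ by an unbounded factor. Our new step is to derive the tree and its scales from the failure of all tests. That plan follows Talagrand's partitioning scheme for majorizing measures [Tal14].

General results on linear queries apply to weighted prefix sums, but lose polylogarithmic factors [BDKT12, NTZ13]. Reduction to data-independent noise appears in [BDKT12]. Per-query variance targets are optimized over Gaussian mechanisms in [XDW+21], and geometric budgets on a tree are used in [CPS+12]. Noisy binary search is applied to private quantiles in [HLY21, ABG+25].

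## 2 Preliminaries

Two datasets are *neighbors* if they differ by adding or removing one point. We write $\log$ for the base-2 logarithm, and all hidden constants are absolute. For $x\in[m]$, let $e_x\in\mathbb Z^m$ be the indicator of the **suffix** $\{x,\dots,m\}$.

**Definition 2.1 ([DMNS06, BS16]).** For $p=1$, two distributions are *$b$-close* if their probabilities of every event are within a factor $e^b$. For $p=2$, they are *$b$-close* if their Rényi divergences of every order $\lambda>1$, in both directions, are at most $\lambda b$. An algorithm is *$b$-private* if its outputs on neighbors are $b$-close.

**Lemma 2.2 ([DMNS06, BS16]).**

1. Closeness is preserved by post-processing, and its parameter adds under adaptive composition.
2. The outputs of a $b$-private algorithm on datasets at distance $k$ are $k^pb$-close.
3. Distributions that are $b$-close have KL divergence at most $b$.
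4. If $\xi$ has density or mass function proportional to $e^{-|t|/\sigma}$ on $\mathbb R$ or $\mathbb Z$ (Laplace noise of scale $\sigma$), then $\xi$ and $\xi+1$ are $\sigma^{-p}$-close.

We also need some elementary properties of $T$.

**Lemma 2.3.**

(a) $T(c\alpha)=c^{-p}T(\alpha)$. The constant profile $A$ has $T\le\lceil\log(m+1)\rceil^{p+1}/A^p$.

(b) $T(\alpha)\le4\big(T(\alpha_1,\dots,\alpha_{m-1})+\alpha_*^{-p}\big)$ for $m\ge2$.

(c) Let $k\ge2$, and obtain $\gamma$ from $\alpha$ by replacing each entry with between $0$ and $k$ consecutive copies. Then $T(\gamma)\le18\,T(\alpha)+9\lceil\log k\rceil^{p+1}\alpha_*^{-p}$.

*Proof.* For (a), rescale, and use a balanced tree with equal scales. For (b), halve the old scales and put $m$ at the root with scale $\alpha_*/2$.

For (c), first note that deleting an entry does not increase $T$. A node with at most one child is spliced out. A node with two children keeps its scale and takes the key of its successor, whose old node is spliced out. In both cases the path to each key only loses terms.

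So assume that each entry has exactly $k$ copies. Replace node $j$ by its first copy, with its last copy as right child, both with scale $\sigma_j$. Hang the remaining copies between these two as a balanced tree of depth at most $d=\lceil\log k\rceil$, with scales $\alpha_*/d$. The scales on the path to a copy of $j$ sum to at most $3\alpha_j$, and the cost is at most $2T(\alpha)+d^{p+1}\alpha_*^{-p}$. Now divide all scales by 3. ∎

The next lemma is a form of Hardy's inequality.

**Lemma 2.4.** For positive $\sigma_1,\dots,\sigma_d$, let $\bar\sigma_i=\frac1i\sum_{i/2<k\le i}\sigma_k$. Then $\sum_{i\le d}\bar\sigma_i^{-p}\le8\sum_{k\le d}\sigma_k^{-p}$.

*Proof.* The sum defining $\bar\sigma_i$ has at least $i/2$ terms, so Jensen's inequality gives $\bar\sigma_i^{-p}\le\frac8i\sum_{i/2<k\le i}\sigma_k^{-p}$. Each $k$ occurs only for $k\le i<2k$, and $\sum_{k\le i<2k}1/i\le1$. ∎

## 3 The ProfileQuantiles Algorithm

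This section proves Theorem 1.3(a). The main subroutine is a tree mechanism on the optimal tree. We average the scales along paths so that the union bound costs only a constant factor.

**Lemma 3.1 (Tree Noise).** Let $C_0=3200$. For every $\alpha\in\mathbb R^m_{>0}$ there is a random vector $N=N(\alpha)\in\mathbb Z^m$ such that $N$ and $N+e_x$ are $C_0T(\alpha)$-close for all $x$, and
$$\Pr[\,|N_j|\le\alpha_j\text{ for all }j\,]\ge0.9 .$$

*Proof.* Take an optimal tree, with the root at depth 1. Define $\bar\sigma_j$ by applying Lemma 2.4 to the path from the root to $j$. Let the $\xi_j$ be independent discrete Laplace variables of scale $\bar\sigma_j/20$. Let $j^-$ be the largest ancestor of $j$ that is smaller than $j$, or $0$ if there is none. Put $N_0=0$ and $N_j=N_{j^-}+\xi_j$.

Adding $e_x$ to $N$ amounts to adding 1 to those $\xi_j$ with $j^-<x\le j$. Each such $j$ satisfies $j\preceq x$. By Lemmas 2.2 and 2.4, the closeness parameter is at most $20^p\cdot8\,T(\alpha)$.

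Let $Y_j=20|\xi_j|/\bar\sigma_j$. Then $\Pr[Y_j>t]\le2e^{-t}$, so $\mathbb Ee^{Y_j/2}\le3$. For $j$ at depth $d$, this gives $\Pr[\sum_{u\preceq j}Y_u>10d]\le3^de^{-5d}$. There are at most $2^{d-1}$ such nodes, so with probability at least $0.9$ none of these events occurs at any depth. In that case, numbering the path to $j$ by $1,\dots,d$,
$$|N_j|\le\frac1{20}\sum_{i\le d}\bar\sigma_iY_i=\frac1{20}\sum_{k\le d}\sigma_k\sum_{\substack{k\le i<2k\\ i\le d}}\frac{Y_i}{i}\le\sum_{k\le d}\sigma_k\le\alpha_j .\qquad∎$$

If $\alpha_*\ge n$, any output serves the request. Also, $C\Phi\le b\le1$ forces $\alpha_*\ge128$ when $C$ is large. We therefore assume $128\le\alpha_*<n$.

**Algorithm 1: ProfileQuantiles**

1. Choose $H$ such that $s=n/2^H\in(\alpha_*/8,\alpha_*/4]$. Let $G=2^H$ and $B=(H+1)^2$.
2. Compute a grid $0=y_0\le\dots\le y_G=\psi$ by Lemma A.2. Write $R_i=\mathrm{rank}_X(y_i)$.
3. Let $\tilde R=(R_1,\dots,R_G)+N(Bs,\dots,Bs)$.
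4. Let $i_j$ be the first $i\in[G]$ with $\tilde R_i\ge r_j$, or $G$ if there is none. Let $W_j=\{i\in[G]:|i-i_j|\le2B+1\}$ and $W=\bigcup_jW_j$.
5. For $i\in W$ let $\gamma_i=\min\{\alpha_j:i\in W_j\}$. Let $\hat R=(R_i)_{i\in W}+N(\gamma/4)$.
6. For each $j$, output $v_j=y_i$, where $i\in W_j$ minimizes $|\hat R_i-r_j|$.

A near-optimal tree can be computed. Since $T(\alpha)\le1$, the optimal scales are at least 1, and rounding them down loses a factor of at most 4. Dynamic programming over an interval and the accumulated scale then takes time polynomial in $m$ and $\max_j\alpha_j$.

### 3.1 Privacy Analysis

**Lemma 3.2.** Algorithm 1 is $O(\Phi)$-private.

*Proof.* Only Steps 2, 3 and 5 use the data. Step 2 costs $O(s^{-p}\log\psi)$. Adding a point changes the ranks of a sorted list of thresholds by a suffix vector or not at all. By Lemmas 3.1 and 2.3(a), Step 3 costs $O(s^{-p})$ and Step 5 costs $O(T(\gamma))$.

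We bound $T(\gamma)$ for every outcome of the earlier steps. The $i_j$ are nondecreasing in $j$. Hence $S_i=\{j:i\in W_j\}$ is an interval whose endpoints are nondecreasing in $i\in W$. Let $j(i)$ be the first minimizer of $\alpha_j$ on $S_i$. If $i<i'$ and $j(i')<j(i)$, then both indices lie in $S_i\cap S_{i'}$, so they have equal tolerances, contradicting the choice of $j(i)$.

Thus $j(i)$ is nondecreasing, and it takes each value at most $4B+3$ times. Since $B=O(\log^2\psi)$, Lemma 2.3(c) gives $T(\gamma)=O(\Phi)$. ∎

### 3.2 Utility Analysis

**Lemma 3.3.** Algorithm 1 serves the request.

*Proof.* With probability at least $0.7$, every grid cell holds between $s/2$ and $3s/2$ points and both noise vectors obey their profiles. Assume this happens.

Let $i^*$ be the first $i\in[G]$ with $R_i\ge r_j$. Then $|R_{i^*}-r_j|\le3s/2$. If $i_j<i^*$, then $R_{i^*-1}-R_{i_j}<Bs$. If $i_j>i^*$, then $R_{i_j-1}-R_{i^*}<Bs$. Since each cell holds at least $s/2$ points, $i^*\in W_j$ in both cases.

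On $W_j$ the noise of Step 5 is at most $\alpha_j/4$. The error of $v_j$ is therefore at most $3s/2+\alpha_j/2\le\alpha_j$. ∎

Lemmas 3.2 and 3.3 prove Theorem 1.3(a).

## 4 The Lower Bound

### 4.1 Tests

Fix a profile with $\alpha_*\ge1$. For a nonempty set $J\subseteq[m]$ and $z\in\mathbb Z^m$, let $U^\pm=\min_{j\in J}(\alpha_j\pm z_j)$. Define the *slack* $a_J(z)=(U^++U^-)/2$ and the *center* $c_J(z)=(U^+-U^-)/2$. For every real $t$,
$$\min_{j\in J}\big(\alpha_j-|z_j-t|\big)=a_J(z)-|t-c_J(z)| .\tag{1}$$
Taking $t=c_I(z)$ shows that
$$a_J(z)\ge a_I(z)+|c_I(z)-c_J(z)|\qquad\text{for }J\subseteq I.\tag{2}$$
Also, $a_J(z)\le\alpha_j$ for $j\in J$, and adding 1 to all coordinates in $J$ adds 1 to $c_J$.

**Definition 4.1 (Test).** A *test on $J$* and its *gain* $\Gamma:\mathbb Z^m\to\mathbb R$ are defined as follows.

- For $p=1$, a test is a family of functions $g_x:\mathbb Z^m\to[0,1]$, $x\in J$, with $\sum_xg_x\equiv1$. Its gain is $\Gamma(z)=\sum_xg_x(z+e_x)-1$. We require $\Gamma\ge0$ everywhere.
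- For $p=2$, a test is a finite list of triples $(\pi_i,x_i,t_i)$. Here $\pi$ is a probability vector, $x_i\in J$, and the $t_i:\mathbb Z^m\to\mathbb R$ are bounded with $\sum_i\pi_it_i\equiv0$. Its gain is $\Gamma(z)=\sum_i\pi_i\big(2t_i(z+e_{x_i})-t_i(z)^2\big)$.

For a random vector $Z$ with support $\mathbb Z^m$, let $\Lambda_x(z)=\Pr[Z+e_x=z]/\Pr[Z=z]$. Put $\chi(Z)=\sup_{x,z}\Lambda_x(z)-1$ if $p=1$, and $\chi(Z)=\max_x\mathbb E(\Lambda_x(Z)-1)^2$ if $p=2$.

**Lemma 4.2.** Every test satisfies $\mathbb E\,\Gamma(Z)\le\chi(Z)$.

*Proof.* For $p=1$, we have $\mathbb E\Gamma=\mathbb E\sum_x\Lambda_xg_x-1\le\chi(Z)$. For $p=2$, using $\sum_i\pi_it_i\equiv0$,
$$\mathbb E\Gamma=\sum_i\pi_i\,\mathbb E\big[2(\Lambda_{x_i}-1)t_i-t_i^2\big]\le\sum_i\pi_i\,\mathbb E(\Lambda_{x_i}-1)^2 .\qquad∎$$

A *line* is an affine function $f:\mathbb R\to\mathbb R$ with nonnegative slope. It is *valid for $J$* if some test on $J$ has $\Gamma(z)\ge f(a_J(z))$ for all $z$. Define
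$$V(J,a)=\sup\{f(a):f\text{ is valid for }J\}.$$
We use three properties.

- **(V1)** A line valid for $J$ is valid for every $I\supseteq J$, by (2).
- **(V2)** Convex combinations of lines valid for $J$ are valid for $J$. For $p=1$, average the tests. For $p=2$, concatenate the reweighted lists.
- **(V3)** $V(J,a)\ge0$, and if $V(J,a)<\infty$ then $a\le\alpha_j$ for all $j\in J$. Indeed, there is a test with zero gain, so $a\mapsto\mu(a-\alpha_j)$ is valid for every $\mu\ge0$.

The next lemma combines tests on disjoint intervals into a strictly better one.

**Lemma 4.3 (Growth).** Let $\sigma\ge1$, and let $J_1<\dots<J_9$ be disjoint nonempty intervals contained in $I$. Suppose that each $f_i$ is valid for $J_i$ and has slope at least $\sigma^{-p-1}$. Then, for every $a$,
$$V(I,a)\ge\min_if_i(a)+\sigma^{-p}/8 .$$

*Proof.* Any five numbers contain a monotone subsequence of length three. So there are odd indices $i<k<i'$ such that the slope of $f_k$ lies between those of $f_i$ and $f_{i'}$. Put
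$$L=J_{k-1},\qquad M=J_k,\qquad R=J_{k+1},\qquad O=J_i\cup J_{i'} ,$$
and write $f_L,f_M,f_R$ for the lines of the first three sets. By (V1) and (V2), some convex combination $f_O$ of $f_i$ and $f_{i'}$ is valid for $O$ and parallel to $f_M$. Hence $f_*=\min(f_M,f_O)$ is a line. It suffices to show that $(f_L+f_R+2f_*)/4+\sigma^{-p}/8$ is valid for $I$.

Take tests witnessing the four lines, with gains $\Gamma_L,\Gamma_M,\Gamma_R,\Gamma_O$. Let $D(z)=c_R(z)-c_L(z)$. Then $D(z+e_x)=D(z)+1$ for $x\in M$, and $D(z+e_x)=D(z)$ for $x\in O$. Omitting the argument $z$, inequality (2) gives
$$\Gamma_L+\Gamma_R\ge f_L(a_I)+f_R(a_I)+\sigma^{-p-1}|D|,\qquad \Gamma_M,\Gamma_O\ge f_*(a_I).\tag{3}$$

Let $\varphi(t)$ be $t/(2\sigma)$ clipped to $[-1,1]$, and let $\delta=\varphi(D+1)-\varphi(D)\ge0$. Since $\sigma\ge1$, we have $\delta=1/(2\sigma)$ whenever $|D|\le\sigma$.

*Case $p=1$.* Multiply the functions of the tests on $L,R,M,O$ by $\frac14$, $\frac14$, $\frac{1+\varphi(D)}4$, $\frac{1-\varphi(D)}4$, respectively, and put $g_x=0$ for all other $x\in I$. These functions sum to 1, and their gain satisfies
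$$4\Gamma=\Gamma_L+\Gamma_R+(1+\varphi(D))\Gamma_M+(1-\varphi(D))\Gamma_O+\delta(1+\Gamma_M).$$
In particular $\Gamma\ge0$, so this is a test. By (3) and $\Gamma_M\ge0$,
$$4\Gamma\ge(f_L+f_R+2f_*)(a_I)+\sigma^{-2}|D|+\delta .$$

*Case $p=2$.* Concatenate the four lists, dividing the weights by 4. Add $\varphi(D)/(2\sigma)$ to the functions from $M$, and subtract it from those from $O$. The weighted sum of the functions remains zero. When the squares are expanded, the cross terms vanish because each original list has weighted sum zero. Thus
$$4\Gamma=\Gamma_L+\Gamma_R+\Gamma_M+\Gamma_O+\frac\delta\sigma-\frac{\varphi(D)^2}{2\sigma^2}.$$
By (3) and $\varphi(D)^2\le|D|/(2\sigma)$,
$$4\Gamma\ge(f_L+f_R+2f_*)(a_I)+\tfrac34\sigma^{-3}|D|+\delta/\sigma .$$

In both cases the last two terms sum to at least $\sigma^{-p}/2$. The term with $\delta$ provides this when $|D|\le\sigma$, and the term with $|D|$ provides it otherwise. ∎

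### 4.2 From Noise to a Recursion Tree

Let $\eta=1/64$.

**Lemma 4.4 (Splitting).** Let $I$ be an interval with $V(I,a)\le w<\infty$, and let $\sigma\ge1$. One can remove at most 8 points from $I$ so that every remaining maximal interval $J$ satisfies at least one of
$$(\uparrow)\quad V(J,a+\eta\sigma)\le w+\eta\sigma^{-p},\qquad\qquad(\downarrow)\quad V(J,a)\le w-7\eta\sigma^{-p}.$$

*Proof.* Call a nonempty interval $J\subseteq I$ *heavy* if it satisfies neither condition. Such a $J$ has valid lines $f',f''$ with
$$f'(a+\eta\sigma)>w+\eta\sigma^{-p},\qquad f''(a)>w-7\eta\sigma^{-p}.$$
By (V1), $f'(a)\le w$. So the slope $\mu$ of $f'$ exceeds $\sigma^{-p-1}$. Moreover, $f'(a)>w-\mu\eta\sigma$.

Let $\lambda=\sigma^{-p-1}/\mu$ and $f=\lambda f'+(1-\lambda)f''$. This line is valid for $J$, has slope at least $\sigma^{-p-1}$, and satisfies
$$f(a)>w-\eta\sigma^{-p}-7\eta\sigma^{-p}=w-\sigma^{-p}/8 .$$
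By Lemma 4.3, nine disjoint heavy intervals would give $V(I,a)>w$. So there are at most eight.

Now scan $I$ from the left, growing an interval. Whenever it becomes heavy, remove its last point and start a new interval. At most 8 points are removed, and no remaining maximal interval is heavy. ∎

**Lemma 4.5.** If $V([m],-\alpha_*)\le w_0<\infty$, then $T(\alpha)=O\big((1+w_0)^2(w_0+\alpha_*^{-p})\big)$.

*Proof.* We define a recursion on states $(I,a,w,\sigma)$ that maintains $V(I,a)\le w$. It starts at $([m],-\alpha_*,w_0,\sigma_0)$, where $\sigma_0$ is the power of two in $(\alpha_*/2,\alpha_*]$.

A call applies Lemma 4.4, arranges the removed points in any search tree, and gives each of them scale $\sigma$. For each remaining interval $J$ it recurses on
$$(J,\ a+\eta\sigma,\ w+\eta\sigma^{-p},\ 2\sigma)$$
if $(\uparrow)$ holds, and otherwise on
$$(J,\ a,\ w-7\eta\sigma^{-p},\ \max\{1,\sigma/2\}).$$
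The resulting subtrees are attached in the corresponding gaps. If no point was removed, the call returns the tree of its only subcall.

Consider a chain of calls from the start, with scales $\sigma_0,\dots,\sigma_t$, and let $j$ belong to the last interval. We bound $\sum_i\sigma_i^{-p}$ and $\sum_i\sigma_i$.

*The budget.* Let $P_\uparrow$ and $P_\downarrow$ be the sums of $\sigma_i^{-p}$ over the steps $i\to i+1$ of each type. An up step at least halves $\sigma^{-p}$, and a down step at most quadruples it. Telescoping gives $\sigma_t^{-p}-\sigma_0^{-p}\le-P_\uparrow/2+3P_\downarrow$, so
$$P_\uparrow+\sigma_t^{-p}\le2\sigma_0^{-p}+6P_\downarrow .$$
By (V3), the last value of $w$, which is $w_0+\eta P_\uparrow-7\eta P_\downarrow$, is nonnegative. Together these give $P_\downarrow\le64w_0+2\sigma_0^{-p}$, and therefore
$$\sum_{i\le t}\sigma_i^{-p}\le448w_0+16\sigma_0^{-p}.$$

*The error.* Let $S_\uparrow$ be the sum of $\sigma_i$ over up steps, and $S_\downarrow$ the sum over down steps with $\sigma_i\ge2$. Then $\sigma_t=\sigma_0+S_\uparrow-S_\downarrow/2$. The down steps with $\sigma_i=1$ contribute at most $P_\downarrow$. By (V3), $-\alpha_*+\eta S_\uparrow\le\alpha_j$, so $S_\uparrow\le128\alpha_j$. Therefore
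$$\sum_{i\le t}\sigma_i\le3S_\uparrow+2\sigma_0+P_\downarrow\le(388+64w_0)\,\alpha_j .$$

All scales are at least 1, so the last bound also shows that the recursion terminates. It therefore produces a search tree on all of $[m]$. The path to a node contains at most 8 nodes from each call in its chain. Dividing all scales by $8(388+64w_0)$ gives a recursion tree for $\alpha$ of the claimed cost. ∎

**Lemma 4.6.** There is an absolute constant $C_1\ge1$ with the following property. Let $b\le5$. Suppose that a random vector $Z\in\mathbb Z^m$ is $b$-close to $Z+e_x$ for all $x$, and that $\Pr[\,|Z_j|\le\alpha_j\text{ for all }j\,]\ge1/2$. Then $T(\alpha)\le C_1(b+\alpha_*^{-p})$.

*Proof.* The support of $Z$ is invariant under all $\pm e_x$, so it is $\mathbb Z^m$. Closeness gives $\chi(Z)\le e^{pb}-1$; for $p=2$ this is the bound on the Rényi divergence of order 2.

We first suppress the tails of $Z$. Let $d(z)=\max_j(|z_j|-\alpha_j)_+$, and define $Z'$ by
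$$\Pr[Z'=z]\propto\Pr[Z=z]\,e^{-d(z)/\alpha_*}.$$
The normalizing constant is at least $1/2$. Hence $\Pr[Z'=z]\le2\Pr[Z=z]$ and $\mathbb E\,d(Z')\le2\alpha_*/e\le\alpha_*$. By (1) with $t=0$, we have $a_{[m]}\ge-d$, so $\mathbb E\,a_{[m]}(Z')\ge-\alpha_*$.

The likelihood ratios of $Z'$ are $u_x\Lambda_x$, for functions $u_x$ with $|\ln u_x|\le1/\alpha_*\le1$. For $p=1$ this gives $\chi(Z')\le e^{b+1/\alpha_*}-1$. For $p=2$, writing $u_x\Lambda_x-1=u_x(\Lambda_x-1)+(u_x-1)$ gives
$$\chi(Z')\le4e^2\chi(Z)+4(e^{1/\alpha_*}-1)^2 .$$
In both cases $\chi(Z')=O(b+\alpha_*^{-p})$, which is $O(1)$.

Let $f$ be valid for $[m]$, witnessed by a test with gain $\Gamma$. Since $f$ is affine and nondecreasing, Lemma 4.2 gives
$$f(-\alpha_*)\le\mathbb Ef\big(a_{[m]}(Z')\big)\le\mathbb E\,\Gamma(Z')\le\chi(Z').$$
Apply Lemma 4.5 with $w_0=\chi(Z')$. ∎

### 4.3 From Quantiles to Noise

*Proof of Theorem 1.3(b).* Let $K'=\lceil44C_0C_1\rceil$ and $K=2K'+2$. Let $\mathcal A$ be a $b$-private algorithm that serves a $K$-separated request.

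**The domain term.** This is a standard packing argument. Choose $j$ with $\alpha_j=\alpha_*$. Put $r_j-\alpha_*-1$ points at the left end of $[\psi]$, and $n-r_j-\alpha_*-1$ points at the right end. Place the other $2\alpha_*+2$ points consecutively, in one of several disjoint blocks in between. Since $n\ge2K\alpha_*$ and $\psi\ge n^2$, at least $\sqrt\psi\ge16$ such blocks fit.

An accurate $v_j$ lies in the occupied block. Any two of these datasets are at distance $4\alpha_*+4$. Fano's inequality and Lemma 2.2 give $(4\alpha_*+4)^pb\ge\frac23\ln\sqrt\psi-\ln2$. Hence $b=\Omega(\alpha_*^{-p}\log\psi)$.

It remains to prove
$$T(\alpha)\le2C_1(4b+\alpha_*^{-p}).\tag{4}$$

**Encoding a vector in a dataset.** For $0\le j\le m+1$, let $k_j=(K'+2)\alpha_j$. For $1\le j\le m+1$, let
$$n_j=r_j-r_{j-1}-k_j-k_{j-1}\ \ge\ K'(\alpha_j+\alpha_{j-1}).$$
Lay out consecutive blocks $Q_1,P_1,Q_2,\dots,P_m,Q_{m+1}$ in $[\psi]$, with $|Q_j|=2n_j$ and $|P_j|=2k_j$. They occupy at most $2n$ positions.

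For $\theta\in\mathbb Z^m$, put $\theta_0=\theta_{m+1}=0$. Let $X(\theta)$ contain all of every $P_j$, and the first $n_j+\theta_j-\theta_{j-1}$ points of $Q_j$, where this number is clipped to $[0,2n_j]$. For every $\theta$ and $x$, the datasets $X(\theta)$ and $X(\theta+e_x)$ are at distance at most 2.

Let $u_j$ be the $k_j$-th point of $P_j$, and define
$$\mathcal M(\theta)=u-\mathcal A(X(\theta)).$$
Then $\mathcal M(\theta)$ and $\mathcal M(\theta+e_x)$ are $4b$-close.

Suppose that $|\theta_j|\le K'\alpha_j$ for all $j$. Then nothing is clipped, $|X(\theta)|=n$, and
$$\mathrm{rank}_{X(\theta)}(u_j+t)=r_j+\theta_j+t\qquad\text{for }|t|\le k_j .$$
At $t=\pm k_j$ the rank already misses $r_j$ by more than $\alpha_j$. By monotonicity, an accurate $v_j$ has $|v_j-u_j|<k_j$, and so $|\theta_j+v_j-u_j|\le\alpha_j$. Thus, with probability at least $2/3$, we have $|\mathcal M(\theta)_j-\theta_j|\le\alpha_j$ for all $j$.

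**Using tree noise as the prior.** We prove (4) by induction on $m$. For $m=1$, $T(\alpha)=\alpha_*^{-p}$. For $m>1$, dropping the last quantile leaves a $K$-separated request, whose tree cost is at most $10C_1$ by (4). Lemma 2.3(b) then gives the preliminary bound $T(\alpha)\le44C_1$.

Let $N=N(K'\alpha)$ be the noise of Lemma 3.1. It is $b'$-close to $N'=N-e_x$, where $b'=T(\alpha)/(44C_1)\le1$. Put $Z=\mathcal M(N)-N$. With probability at least $0.9\cdot\frac23>\frac12$, we have $|Z_j|\le\alpha_j$ for all $j$.

By composition, the pairs $(N,\mathcal M(N))$ and $(N',\mathcal M(N'+e_x))$ are $(4b+b')$-close. Subtracting the first entry from the second maps them to $Z$ and $Z+e_x$. Since $4b+b'\le5$, Lemma 4.6 yields
$$T(\alpha)\le C_1(4b+\alpha_*^{-p})+T(\alpha)/44 .$$
This proves (4). ∎

### 4.4 Arbitrary Requests and Prefix Sums

**Removing separation.** Given any request, start by keeping the indices $0$ and $m+1$, which have the exact answers $0$ and $\psi$. Go through the other indices in order of increasing tolerance. Keep $j$ if $|r_j-r_i|\ge K(\alpha_i+\alpha_j)$ for every $i$ kept so far.

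The kept quantiles, if any, form a $K$-separated request. Each discarded $j$ has a kept $i$ with $\alpha_i\le\alpha_j$ and $|r_j-r_i|<2K\alpha_j$, so $v_i$ answers $j$ with error at most $(2K+1)\alpha_j$.

Let $\Phi'$ be the value of $\Phi$ for the kept request, or $0$ if it is empty. For $b\le1$ and $\psi\ge n^2$, budget $\Phi'/C$ is therefore necessary for the tolerances $\alpha$, and budget $C\Phi'$ suffices for the tolerances $(2K+1)\alpha$.

**Prefix sums.** For counting, the domain term disappears.

**Corollary 4.7.** Let $b\le1$, and let $\alpha$ be a profile of positive integers. Consider estimating $\mathrm{rank}_X(j)$ within $\alpha_j$ for all $j\in[m]$, with probability $2/3$, for every multiset $X$ over $[m]$. This is possible if $b\ge C_0T(\alpha)$, and it requires $b=\Omega(T(\alpha))$.

*Proof.* The upper bound is Lemma 3.1. For the lower bound, let $X(\theta)$ have $\max\{0,K'(\alpha_j+\alpha_{j-1})+\theta_j-\theta_{j-1}\}$ copies of $j$. Let $\mathcal M(\theta)$ be the rounded estimates on $X(\theta)$, minus the true ranks in $X(0)$. This map has the closeness and accuracy properties used above, so the same induction proves (4).

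Finally, the algorithm distinguishes the empty dataset from $2\alpha_*+1$ copies of 1. Pinsker's inequality and Lemma 2.2 give $b=\Omega(\alpha_*^{-p})$. ∎

## 5 Uniform Quantiles at All Resolutions

Let $m=2^h-1$. Index $j$ has *level* $\ell$ if $j/2^h$ is an odd multiple of $2^{-\ell}$. This is its depth in the recursion of AQ. A *level profile* gives tolerance $A_\ell$ to every index of level $\ell$, where $A_1\le\dots\le A_h$.

We first show that this arrangement is, up to a constant, the most expensive ordering of its tolerances, while the sorted ordering is the cheapest.

**Lemma 5.1.** For any profile, let $A_\ell$ be its $2^{\ell-1}$-th smallest entry, for $1\le\ell\le\lfloor\log m\rfloor+1$. Then
$$\max_\ell\frac{\ell^{p+1}}{A_\ell^{\,p}}\ \le\ T(\alpha)\ \le\ O\Big(\sum_\ell\frac{\ell^p}{A_\ell^{\,p}}\Big).\tag{5}$$
Up to a constant factor, nondecreasing profiles attain the left side and level profiles attain the right side.

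*Proof.* In any tree, one of the $2^{\ell-1}$ smallest entries has depth at least $\ell$. Its path contains $\ell$ scales with sum at most $A_\ell$, so Jensen's inequality gives the left inequality.

For the right inequality, let class $k$ consist of the $j$ with $2^k\le\alpha_j<2^{k+1}$. If it has $m_k\ge1$ members, let $d_k=\lfloor\log m_k\rfloor+1$. Note that $A_\ell<2^{k+1}$ for $\ell\le d_k$. Insert the classes in increasing order, each as balanced subtrees in the gaps of the current tree. Give class $k$ the scale $2^{k-1}/d_k$. A path contains at most $d_k$ nodes of class $k$, so this is a recursion tree for $\alpha$. Its cost is at most
$$\sum_k\frac{d_k^{p+1}}{2^{(k-1)p}}=O\Big(\sum_\ell\ell^p\sum_{k:\,d_k\ge\ell}2^{-kp}\Big)=O\Big(\sum_\ell\frac{\ell^p}{A_\ell^{\,p}}\Big).$$

If $\alpha$ is nondecreasing, the classes are consecutive. Put the last member of each class $k$ on a path going right, with scale $2^{k-2}$. Hang the rest of the class to its left as a balanced tree, with scale $2^{k-1}/d_k$. This is a recursion tree for $\alpha$ of cost $O(A_1^{-p}+\max_kd_k^{p+1}/A_{d_k}^p)$.

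Finally, take a level profile and any recursion tree for it. There is a path $u_1,\dots,u_h$ from the root such that the subtree of $u_\ell$ contains all integers strictly between two consecutive multiples of $2^{h-\ell+1}$. Indeed, one of the two open halves of such an interval avoids $u_\ell$, and so lies in the subtree of a child.

The midpoint of the $\ell$-th interval has level $\ell$, so $\sigma_{u_1}+\dots+\sigma_{u_\ell}\le A_\ell$. In the notation of Lemma 2.4, this gives $\bar\sigma_\ell\le A_\ell/\ell$. The cost of the path is therefore at least $\frac18\sum_\ell(\ell/A_\ell)^p$. ∎

**Theorem 5.2 (The Price of All Resolutions).** Let $0<b\le1$, let $m=2^h-1$, and let $r_j=jn/2^h$, where $2^h$ divides $n$. Assume that $\psi\ge n^2$ and $n\ge C'2^h\log^3\psi/b$, for a sufficiently large absolute constant $C'$. Put
$$E_\ell=\Big(\frac{\log\psi+\ell^{p+1}}b\Big)^{1/p},\qquad\kappa_*=\log^{1/p}\Big(2+\frac{h^{p+1}}{\log\psi}\Big).$$
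For $b$-private algorithms with success probability $2/3$:

1. The optimal maximum error for the first $\ell$ levels alone is $\Theta(E_\ell)$.
2. The least $\kappa$ for which one algorithm has error at most $\kappa E_\ell$ on every level $\ell$ simultaneously is $\Theta(\kappa_*)$.
3. One algorithm has error $O\big(((\log\psi+\ell^{p+1}\log(\ell+1))/b)^{1/p}\big)$ on every level $\ell$ simultaneously.

*Proof.* Since $h\le\log\psi$, we have $\kappa_*E_h=O(\log^3\psi/b)$. So all requests with these ranks and tolerances at most $\lceil\kappa_*E_h\rceil$ are $K$-separated. These are the only requests needed for the lower bounds. For large $C'$, the domain term of Theorem 1.3(b) rules out tolerance 1, so rounding tolerances to integers changes them by a factor of at most 2.

For item 1, (5) shows that the constant profile $A$ on $2^\ell-1$ quantiles has $\Phi=\Theta((\log\psi+\ell^{p+1})/A^p)$.

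For item 2, Lemma 5.1 shows that the level profile $A_\ell=\kappa E_\ell$ has
$$\Phi=\Theta\bigg(\frac b{\kappa^p}\Big(1+\sum_{\ell\le h}\frac{\ell^p}{\log\psi+\ell^{p+1}}\Big)\bigg)=\Theta\Big(\frac{b\,\kappa_*^p}{\kappa^p}\Big).$$
Here the terms with $\ell^{p+1}\le\log\psi$ sum to at most 1, and each other term is $\Theta(1/\ell)$.

For item 3, those other terms become $O(1/(\ell\log(\ell+1)))$. Their sum over $(\log\psi)^{1/(p+1)}<\ell\le\log\psi$ is $O(1)$.

In each case Theorem 1.3 completes the proof. ∎

For example, take a constant $b$, $n=4^h$ and $\psi=16^h$, with $h$ large. Then $\kappa_*$ is $\Theta(\log\log m)$ under pure DP and $\Theta(\sqrt{\log\log m})$ under zCDP. By Lemma 5.1, the same tolerances $E_\ell$ in sorted order can be met up to a constant factor. The loss therefore comes from interleaving the accurate quantiles with the rough ones.

## Appendix A: A DP Grid

We use the following special case of [GP23, Theorem 1.1].

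**Lemma A.1.** Suppose that $k\ge2$ coins have unknown head probabilities $q_1\le\dots\le q_k$, with $q_1\le1/2\le q_k$. For $0<\beta<1/2$, there is an algorithm that makes $O(\log(k/\beta))$ adaptive flips and, with probability $1-\beta$, returns $v$ such that $[q_v,q_{v+1}]$ meets $(0.3,0.7)$.

**Lemma A.2.** Let $n=2^Hs\le\psi$ with $s\ge16$. There is an $O(s^{-p}\log\psi)$-private algorithm that outputs $0=y_0\le\dots\le y_{2^H}=\psi$. If $|X|=n$, then with probability at least $0.9$ every cell $(y_{i-1},y_i]$ contains between $s/2$ and $3s/2$ points of $X$.

*Proof.* We first describe how to split a cell $(y,y']$ with accuracy $\tau\ge2$. If $y=y'$, split at $y$. Otherwise, for $y\le v\le y'$, let
$$\Delta(v)=|X\cap(y,v]|-|X\cap(v,y']| .$$
Coin $v$ shows heads if $\Delta(v)$ plus fresh continuous Laplace noise of scale $\tau$ is positive. Each flip is $\tau^{-p}$-private. Apply Lemma A.1 with $\beta=1/(10\psi)$, at total cost $O(\tau^{-p}\log\psi)$, and split at the returned $v$.

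On success, $\Delta(v)\le\tau$ and $\Delta(v+1)\ge-\tau$. The data points are distinct, so $\Delta(v+1)\le\Delta(v)+2$, and hence $|\Delta(v)|\le2\tau$. Each side therefore receives half of the cell's points, up to an error of $\tau$.

Start from $(0,\psi]$. In rounds $i=H,H-1,\dots,1$, split every cell with accuracy $\tau_i=(3/2)^is/12\ge2$. The cells of one round are disjoint, so the total cost is
$$O(\log\psi)\sum_i\tau_i^{-p}=O(s^{-p}\log\psi).$$
There are fewer than $\psi$ splits, so all of them succeed with probability at least $0.9$. As in the analysis of uniform quantiles in [KSS21], every round halves the earlier errors. The final cell sizes thus differ from $s$ by at most $\sum_{i\ge1}\tau_i/2^{i-1}=s/2$. ∎
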